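# A SHORT PROOF OF THE ORACLE PROPERTY OF SMOOTH BACKFITTING IN GENERALIZED ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

Yu, Park and Mammen [*Ann. Statist.* **36** (2008) 228–260] fit a generalized additive model by maximizing a smoothed quasilikelihood. Their main result says that the local linear estimator of each component has the limit law it would have if the other components were known. We give a short, self-contained proof under the original assumptions. A single contraction, built from a nonrandom operator, yields existence, the rates of convergence and the limit law. The same argument covers the Nadaraya–Watson estimator. The oracle statement is obtained exactly as published. The published limits for the intercept, and the Nadaraya–Watson bias and $L_2$ rate, are incorrect; we give a counterexample and prove corrected versions.

**1. Introduction.** Let $Y$ be a response and $\mathbf X$ a covariate vector in $[0,1]^d$. A generalized additive model for $m(\mathbf x)=E(Y|\mathbf X=\mathbf x)$ postulates that, for a known link $g$,

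$$g(m(\mathbf x))=\eta^*(\mathbf x)=\eta_0^*+\eta_1^*(x_1)+\cdots+\eta_d^*(x_d).\tag{1}$$

Yu, Park and Mammen [12] carried the smooth backfitting method of Mammen, Linton and Nielsen [8] over to this model. They found that the components can be estimated at the univariate rate, and that local linear smoothing gives the oracle bias and variance.

The proof in [12] is written out for Nadaraya–Watson smoothing only. It constructs an auxiliary linear backfitting estimator and obtains its limit law from the theory of [8]. It then applies the Newton–Kantorovich theorem in two norms and at two starting points. The method was later extended to varying coefficient models by Lee, Mammen and Park [6] and to streaming data by Yang and Yao [11]. The work closest in aim to ours is that of Hiabu, Mammen and Meyer [3], who simplify the local linear theory by treating the estimator as an orthogonal projection of the data. Uniform expansions are given by Jeon et al. [4] and by Kim and Choi [5]. The last three papers concern the identity link, for which the estimator is linear in the responses.

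Our proof uses no earlier backfitting theory. Apart from elementary Hilbert space facts, it needs only the contraction principle, Bernstein's inequality and Lyapunov's central limit theorem. Three choices make this possible. First, we invert the *expected* Hessian at the actual bandwidth. Comparison with a uniform design shows in a few lines that this operator is coercive, so neither compactness nor alternating projections are needed. Second, we measure a function by its $L_2$ norm plus its size at one point. One map is a contraction in all of these norms at once, and in them the bias can be found by dominated convergence, with no analysis of boundary layers. Third, the score and the norming constraints are functionals of the same form, so each lemma about one also serves for the other.

Several ingredients have earlier sources. Comparing the design with a product measure goes back to Stone [10]; see also [6]. From [8] we take the passage from $L_2$ bounds to pointwise bounds through the integral equation, and the observation that integration averages out the noise of the other components. Lemma 2 is the usual truncation argument, as in Mack and Silverman [7]. The cancellation in the local linear bias is the one behind double smoothing; see He and Huang [2]. Our Nadaraya–Watson target uses the centroid of the kernel window. This rewrites a boundary term of [8] and is related to the recentering studied by Mammen and Marron [9].

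Section 2 defines the two estimators in a common notation. Section 3 states the results and compares them with Theorems 1, 2, 5 and 6 of [12]. Section 4 contains the proofs. The numerical algorithm of [12] is a separate matter and is not studied here.

**2. Estimation with local linear and Nadaraya–Watson smoothers.** We observe independent copies $(\mathbf X^i,Y^i)$, $1\le i\le n$, of $(\mathbf X,Y)$. The letter $\mathbf x$ denotes a point of evaluation and $(\mathbf u,y)$ a data point. We write $P_n$ for the average over $(\mathbf u,y)=(\mathbf X^i,Y^i)$ and $P$ for the corresponding expectation. Coordinates of $\mathbf x$ and $\mathbf u$ range over $[0,1]$, and $d\mathbf x_{-j}$ means integration over all coordinates except $x_j$. For $\mathbf t\in\mathbb R^d$, put $\mathbf t_+=t_1+\cdots+t_d$.

Given a working variance function $V$, the quasilikelihood $Q$ satisfies $\partial Q(m,y)/\partial m=(y-m)/V(m)$. Let $q_k(s,y)=\partial^kQ(g^{-1}(s),y)/\partial s^k$. Then

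$$q_1(s,y)=\{y-g^{-1}(s)\}\psi(s),\qquad \psi=\frac1{Vg'}\circ g^{-1}.$$

As in [12], this presupposes that $g^{-1}$ is defined on $\mathbb R$ and that $g'$ has no zeros. Let $p$ be the density of $\mathbf X$, and put

$$w^*=-q_2(\eta^*,m)\,p=\frac{p}{V(m)g'(m)^2},\qquad w_j^*(x_j)=\int w^*\,d\mathbf x_{-j}.$$

The components in (1) are identified by $\int\eta_j^*w_j^*\,dx_j=0$.

For a base kernel $K^0$ and bandwidths $h_j$, let

$$K_j=\frac{K^0((x_j-u_j)/h_j)}{\int_0^1K^0((s-u_j)/h_j)\,ds},\qquad K=K_1\cdots K_d.\tag{2}$$

For local linear smoothing (LL), set $T_j=(1,(u_j-x_j)/h_j)^\top$ and $e=(1,0)^\top$. For Nadaraya–Watson smoothing (NW), set $T_j=e=1$. A *tuple* $\mathbf f=(f_1,\dots,f_d)$ consists of square integrable functions on $[0,1]$, with values in $\mathbb R^2$ (LL) or $\mathbb R$ (NW). Its local fits are the following functions of $(\mathbf x,\mathbf u)$:

$$[f_j]=T_j^\top f_j(x_j),\qquad [\mathbf f]=([f_1],\dots,[f_d])^\top.$$

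The estimator $(\hat\eta_0,\hat{\mathbf f})$ of [12] maximizes

$$SQ(\eta_0,\mathbf f)=P_n\int Q\big(g^{-1}(\eta_0+[\mathbf f]_+),y\big)K\,d\mathbf x\tag{3}$$

and is normed by

$$P_n\int q_2(\eta_0+[\mathbf f]_+,y)\,[f_j]\,K\,d\mathbf x=0,\qquad j=1,\dots,d.\tag{4}$$

The estimator of $\eta_j^*$ is $\hat\eta_j=e^\top\hat f_j$. We compare $\hat{\mathbf f}$ with the tuple $\mathbf f^*$ given by

$$f_j^*=(\eta_j^*,\,h_j\eta_j^{*\prime})^\top\quad\text{(LL)},\qquad f_j^*(x_j)=\eta_j^*(\bar x_j)\quad\text{(NW)}.$$

Here $\bar x_j=\int u_jK_j\,du_j/\int K_j\,du_j$. Under A4 below, $|\bar x_j-x_j|\le h_j$, and $\bar x_j=x_j$ on $[2h_j,1-2h_j]$.

**3. Asymptotic properties.** The following conditions are those of [12].

ASSUMPTIONS.

A1. On its support $[0,1]^d$, the density $p$ is positive and continuously differentiable.

A2. We have $q_2(s,y)<0$ for all real $s$ and all $y$ in the range of $Y$. The link $g$ is strictly monotone and $C^3$, and $V$ is positive and $C^2$. The function $\sigma^2(\mathbf x)=\operatorname{var}(Y|\mathbf X=\mathbf x)$ is continuous, and $E|Y|^{r_0}<\infty$ for some $r_0>5/2$.

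A3. Each $\eta_j^*$ belongs to $C^2[0,1]$.

A4. $K^0$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

A5. $n^{1/5}h_j\to\delta_j\in(0,\infty)$ for each $j$.

THEOREM 1 (Rates of convergence). *Assume* A1–A5 *and take either smoother. With probability tending to one, exactly one maximizer of* (3) *satisfies* (4), *up to null sets, and it is continuous. For* $j=1,\dots,d$,

$$\|\hat f_j-f_j^*\|_{L_2[0,1]}=O_p(n^{-2/5}),\qquad \sup_{[0,1]}|\hat f_j-f_j^*|=O_p\big(n^{-2/5}\sqrt{\log n}\big).$$

To describe the limit law, put $\mu_2=\int z^2K^0(z)\,dz$ and

$$v_j(x_j)=\frac{\int K^0(z)^2\,dz}{\delta_j\,w_j^*(x_j)^2}\int\sigma^2\,\psi(\eta^*)^2\,p\,d\mathbf x_{-j}.$$

The bias is given by a vector $\boldsymbol\beta(\mathbf x)=(\beta_1(x_1),\dots,\beta_d(x_d))^\top$ and constants $\gamma_j$. For LL, they are

$$\beta_j=\tfrac12\delta_j^2\mu_2\,\eta_j^{*\prime\prime},\qquad\gamma_j=0.$$

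For NW, define

$$LF=\mu_2\sum_{k=1}^d\delta_k^2\Big(\frac{\partial_kp}{p}\,\partial_kF+\frac12\partial_k^2F\Big),$$

and let $\boldsymbol\beta_+$ be the $L_2(w^*)$ projection of $g'(m)Lm$ onto the additive functions. These form a closed subspace, because $L_2(w^*)$ and $L_2(d\mathbf x)$ have equivalent norms. The normal equations are

$$\int\{g'(m)Lm-\boldsymbol\beta_+\}\,w^*\,d\mathbf x_{-j}=0,\qquad j=1,\dots,d.\tag{5}$$

Solving the $j$th equation for $\beta_j$ gives continuous versions for which (5) holds everywhere. Still for NW, put

$$\gamma_j=\frac{1}{\int w^*}\int\Big[w^*\beta_j-pL(\eta_j^*w^*/p)-p\,\eta_j^*\big\{\psi'(\eta^*)Lm+q_3(\eta^*,m)\boldsymbol\beta_+\big\}\Big]d\mathbf x.\tag{6}$$

Neither $\beta_j-\gamma_j$ nor $\sum_j\gamma_j$ depends on how constants are distributed among the $\beta_j$.

THEOREM 2 (Asymptotic distributions). *Assume* A1–A5 *and take either smoother. For every* $\mathbf x\in(0,1)^d$,

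$$n^{2/5}\big(\hat\eta_j(x_j)-\eta_j^*(x_j)\big)_{j=1}^d\ \xrightarrow{d}\ N\Big(\big(\beta_j(x_j)-\gamma_j\big)_{j=1}^d,\ \operatorname{diag}[v_j(x_j)]\Big).$$

*Moreover,* $n^{2/5}(\hat\eta_0-\eta_0^*)\to\sum_j\gamma_j$ *in probability.*

REMARK 1. For LL, these results contain Theorem 5 of [12], with the suprema extended to all of $[0,1]$, and the limit law in Theorem 6 there. The bias and variance are those of the univariate local linear quasilikelihood fit with the other components known; compare Fan, Heckman and Wand [1]. The working variance $V$ need not be correct.

REMARK 2. Our statements differ from those of [12] in three places, and in each the published statement is false. Take $d=1$, the identity link, $V\equiv1$, a uniform $X$, and $Y=X^3$ plus independent standard normal noise. For both smoothers, (4) gives $\hat\eta_0=\bar Y$, and $\hat\eta_0+\hat\eta_1$ is the ordinary kernel fit.

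(a) Clearly $n^{2/5}(\hat\eta_0-\eta_0^*)\to0$ in probability. Formula (21) and Theorem 6 of [12] give the limit $3\delta_1^2(\kappa-\mu_2/2)$ instead, where
$$\kappa=\int_0^1\frac{\int_t^1zK^0(z)\,dz}{\int_{-t}^1K^0(z)\,dz}\,dt>\int_0^1\!\!\int_t^1zK^0(z)\,dz\,dt=\frac{\mu_2}2.$$

(b) For NW, $\hat\eta_1(x)$ has the classical scaled bias $3\delta_1^2\mu_2x$. Theorem 2 of [12] gives $-3\delta_1^2\mu_2(x-\frac12)$, which differs in both sign and centering.

(c) For NW, the bias is of order $h_1$ on an interval of length of order $h_1$ at the right endpoint. The $L_2[0,1]$ error of $\hat\eta_1$ is therefore of order $n^{-3/10}$. The rate $n^{-2/5}$ in Theorem 1 of [12] is valid on $[2h_j,1-2h_j]$, or on $[0,1]$ with the target $f_j^*$. The uniform rate in that theorem holds as published.

**4. Proofs and technical details.** Put $h=n^{-1/5}$, $\rho=h^2\sqrt{\log n}$ and $Z=1+|y|$. We take $n$ large and write $c,C$ for positive constants that depend on neither $n$ nor $\mathbf x$. Replacing $g$ by $g-\eta_0^*$, we may assume that $\eta_0^*=0$. Let $\boldsymbol\eta^*(\mathbf u)=(\eta_1^*(u_1),\dots,\eta_d^*(u_d))^\top$.

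By A1–A3, $c\le w^*\le C$ and $E(Y^2|\mathbf X)\le C$. The denominator in (2) lies in $[h_j/2,h_j]$, and at least one half of each kernel window lies in $[0,1]$. Hence

$$\int K_j\,dx_j=1,\qquad cI\le\int T_jT_j^\top K_j\,du_j\le CI.\tag{7}$$

Wherever $K>0$, we have $|T_j|\le\sqrt2$ and $|[\mathbf f^*]-\boldsymbol\eta^*(\mathbf u)|\le Ch$.

Tuples carry the inner product $\langle\boldsymbol\xi,\boldsymbol\xi'\rangle=\sum_j\int\xi_j^\top\xi_j'\,dx_j$, with norm $\|\cdot\|$. For continuous tuples, define

$$|\boldsymbol\xi|_{\mathbf x}=\|\boldsymbol\xi\|+\sum_j|\xi_j(x_j)|,\qquad|\boldsymbol\xi|_\infty=\sup_{\mathbf x}|\boldsymbol\xi|_{\mathbf x}.$$

The score and the constraints come from the functions

$$\phi_0(\mathbf t,y)=-q_1(\mathbf t_+,y),\qquad\phi_l(\mathbf t,y)=-t_l\,q_2(\mathbf t_+,y),\quad l=1,\dots,d.$$

Let $\phi$ be any of them. It is affine in $y$, with coefficients that are $C^1$ in $\mathbf t$. With $\nabla$ the gradient in $\mathbf t$, define

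$$(G^\phi\mathbf f)_j=P_n\int\phi([\mathbf f],y)\,T_jK\,d\mathbf x_{-j},\qquad (A^\phi\boldsymbol\xi)_j=P\int\nabla\phi(\boldsymbol\eta^*(\mathbf u),y)^\top[\boldsymbol\xi]\;T_jK\,d\mathbf x_{-j}.$$

The gradient here does not involve $\mathbf x$, so (7) gives

$$(A^\phi\boldsymbol\xi)_j(x_j)=D_j^\phi(x_j)\xi_j(x_j)+\sum_{k\ne j}\int D_{jk}^\phi(x_j,x_k)\xi_k(x_k)\,dx_k.\tag{8}$$

The matrices $D_j^\phi=P(\partial_j\phi\,T_jT_j^\top K_j)$ and $D_{jk}^\phi=P(\partial_k\phi\,T_jT_k^\top K_jK_k)$ are nonrandom, continuous and bounded by $C$. Let $\hat A^\phi$ be $A^\phi$ with $P_n$ in place of $P$.

We omit the superscript when $\phi=\phi_0$. Thus

$$\langle G\mathbf f,\boldsymbol\xi\rangle=-P_n\int q_1([\mathbf f]_+,y)[\boldsymbol\xi]_+K\,d\mathbf x,\qquad\langle A\boldsymbol\xi,\boldsymbol\xi'\rangle=\iint w^*(\mathbf u)[\boldsymbol\xi]_+[\boldsymbol\xi']_+K\,d\mathbf u\,d\mathbf x.$$

Let $\mathcal N$ be the space of constant tuples $(a_1e,\dots,a_de)$ with $\sum_ja_j=0$. Its elements $\boldsymbol\nu$ satisfy $[\boldsymbol\nu]_+=0$. Hence $G$, $A$ and $\hat A$ are invariant under shifts by $\mathcal N$ and take values in $\mathcal N^\perp$.

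LEMMA 1. *The operator $A$ is invertible on $\mathcal N^\perp$, and $\|A^{-1}\mathbf s\|\le C\|\mathbf s\|$. If $\mathbf s\in\mathcal N^\perp$ is continuous, then so is $A^{-1}\mathbf s$, and $|A^{-1}\mathbf s|_{\mathbf x}\le C|\mathbf s|_{\mathbf x}$ for all $\mathbf x$.*

PROOF. Under the probability measure $K\,d\mathbf u\,d\mathbf x$, the pairs $(x_j,u_j)$ are independent. Denote its expectation by $E_0$. Given $\boldsymbol\xi\in\mathcal N^\perp$, choose $\boldsymbol\nu\in\mathcal N$ so that the $d$ variables $[\xi_j+\nu_j]$ have the same mean. Their pairwise products then have nonnegative means, and by (7),

$$\langle A\boldsymbol\xi,\boldsymbol\xi\rangle\ge cE_0[\boldsymbol\xi+\boldsymbol\nu]_+^2\ge c\sum_jE_0[\xi_j+\nu_j]^2\ge c'\|\boldsymbol\xi+\boldsymbol\nu\|^2\ge c'\|\boldsymbol\xi\|^2.$$

Since $A$ is bounded and symmetric, the first assertion follows. For $\boldsymbol\xi=A^{-1}\mathbf s$, equation (8) reads

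$$\xi_j=D_j^{-1}\Big(s_j-\sum_{k\neq j}\int D_{jk}\xi_k\,dx_k\Big).$$

As $D_j\ge cI$ by (7), this gives the second assertion. □

LEMMA 2. *Let $\Lambda=\Lambda_n(\mathbf x;\mathbf u,y)$ be Lipschitz in $\mathbf x$ with constant $n^CZ$, and let $|\Lambda|\le CZK_j$ for some $j$. Then $\sup_{\mathbf x}|(P_n-P)\Lambda|=O_p(\rho)$.*

PROOF. We may take $\Lambda$ real valued. Put $\Lambda'=\Lambda\,1(Z\le1/\rho)$. Outside an event of probability at most $n\rho^{r_0}PZ^{r_0}\to0$, we have $P_n\Lambda=P_n\Lambda'$ for all $\mathbf x$. Also, $|P\Lambda-P\Lambda'|\le C\rho P(Z^2K_j)\le C\rho$. Since $|\Lambda'|\le C/(h\rho)$ and $P\Lambda'^2\le C/h$, Bernstein's inequality gives, for each $\mathbf x$ and $B\ge1$,

$$\Pr\{|(P_n-P)\Lambda'|>B\rho\}\le2\exp(-cBnh\rho^2)=2n^{-cB}.$$

For large $B$, a union bound covers a grid of mesh $n^{-C-1}$. Passing from the grid to the cube costs $O_p(1/n)$, by the Lipschitz condition. □

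Let $\mathcal B$ be the set of continuous tuples $\mathbf f$ with $|\mathbf f-\mathbf f^*|_\infty\le h$.

LEMMA 3. *There are random variables $\epsilon_n=o_p(1)$ such that $\|(\hat A^\phi-A^\phi)\boldsymbol\xi\|\le\epsilon_n\|\boldsymbol\xi\|$ for all tuples $\boldsymbol\xi$, and*

$$|G^\phi\mathbf f-G^\phi\mathbf f'-A^\phi(\mathbf f-\mathbf f')|_{\mathbf x}\le\epsilon_n|\mathbf f-\mathbf f'|_{\mathbf x}\qquad\text{for all }\mathbf f,\mathbf f'\in\mathcal B\text{ and all }\mathbf x.$$

PROOF. Since $hK_k\le C$, Lemma 2 applies to the summands of $D_j^\phi$ and to $h$ times those of $D_{jk}^\phi$. The empirical versions of these matrices are therefore uniformly within $O_p(\rho/h)=o_p(1)$ of their means. By (8), the $j$th entry of $(\hat A^\phi-A^\phi)\boldsymbol\xi$ is bounded by

$$o_p(1)\{|\xi_j(x_j)|+\|\boldsymbol\xi\|\},\tag{9}$$

where the factor $o_p(1)$ depends on neither $\boldsymbol\xi$ nor $x_j$. In the same way, $P_n(ZK_j)$ and $P_n(ZK_jK_k)$, $k\ne j$, are uniformly $O_p(1)$.

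Now let $\boldsymbol\xi=\mathbf f-\mathbf f'$. Wherever $K>0$, both $[\mathbf f]$ and $[\mathbf f']$ lie within $Ch$ of $\boldsymbol\eta^*(\mathbf u)$. The coefficients of $\nabla\phi$ are uniformly continuous on bounded sets, so, uniformly,

$$\big|\phi([\mathbf f],y)-\phi([\mathbf f'],y)-\nabla\phi(\boldsymbol\eta^*(\mathbf u),y)^\top[\boldsymbol\xi]\big|\le o(1)\,Z\sum_k|\xi_k(x_k)|.$$

Multiply by $|T_j|K$ and apply $P_n\int d\mathbf x_{-j}$. This shows that the $j$th entry of $G^\phi\mathbf f-G^\phi\mathbf f'-\hat A^\phi\boldsymbol\xi$ is also bounded by (9). Squaring and integrating (9) supplies the $L_2$ bounds. □

We say that functions of $\mathbf x$ converge *boundedly* if they are uniformly bounded and converge at every point of $(0,1)^d$. By dominated convergence, this property is preserved when coordinates are integrated out. For tuples, it implies convergence in $|\cdot|_{\mathbf x}$ at every interior $\mathbf x$.

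The substitution $u_k=x_k+h_kz_k$ gives the following rule. Suppose that $H_n(\mathbf x,\mathbf u)$ is uniformly bounded where $K>0$ and, after the substitution, tends to $H(\mathbf x,\mathbf z)$ for interior $\mathbf x$. Then

$$\int H_nK\,d\mathbf u\to\int H(\mathbf x,\mathbf z)\prod_kK^0(z_k)\,d\mathbf z\quad\text{boundedly}.\tag{10}$$

In particular, $\int F(\mathbf u)T_jK\,d\mathbf u\to F(\mathbf x)e$ boundedly for continuous $F$.

From now on, a star on $\phi$ or on one of its derivatives means evaluation at $(\boldsymbol\eta^*(\mathbf x),m(\mathbf x))$.

LEMMA 4. *We have*

$$h^{-2}P\big(\{\phi([\mathbf f^*],y)-\phi(\boldsymbol\eta^*(\mathbf u),y)\}T_jK\big)\to p\,b^\phi e\quad\text{boundedly},$$

*where $b^\phi=-\boldsymbol\beta^\top(\nabla\phi)^*$ for* LL *and $b^\phi=(\partial_y\phi)^*Lm-L(\phi^*)$ for* NW.

PROOF. As $\phi$ is affine in $y$, applying $P$ amounts to setting $y=m(\mathbf u)$ and integrating against $p(\mathbf u)\,d\mathbf u$.

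For LL, Taylor's formula shows that $h^{-2}\{[f_k^*]-\eta_k^*(u_k)\}$ is bounded and tends to $-\frac12\delta_k^2z_k^2\eta_k^{*\prime\prime}(x_k)$. Apply the mean value theorem to $\phi$ and then (10). The claim follows because $z_k^2(1,z_j)^\top$ integrates to $\mu_2e$.

For NW, we first show that every $F\in C^2([0,1]^d)$ satisfies

$$h^{-2}\int\{F(\mathbf u)-F(\bar{\mathbf x})\}p(\mathbf u)K\,d\mathbf u\to pLF\quad\text{boundedly}.\tag{11}$$

Put $\ell=\nabla F(\bar{\mathbf x})^\top(\mathbf u-\bar{\mathbf x})$. The definition of $\bar{\mathbf x}$ gives $\int\ell K\,d\mathbf u=0$. We may therefore replace the factor in front of $K$ by

$$\ell\,\{p(\mathbf u)-p(\bar{\mathbf x})\}+\{F(\mathbf u)-F(\bar{\mathbf x})-\ell\}\,p(\mathbf u).$$

Divided by $h^2$, this is bounded. At an interior point, $\bar{\mathbf x}=\mathbf x$ eventually, and the limit is $\sum_{k,l}\delta_k\delta_lz_kz_l(\partial_kF\,\partial_lp+\frac12p\,\partial_k\partial_lF)$. So (11) follows from (10).

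At $y=m(\mathbf u)$, the difference in braces in the lemma equals

$$(\partial_y\phi)^*(\bar{\mathbf x})\{m(\mathbf u)-m(\bar{\mathbf x})\}-\{\phi^*(\mathbf u)-\phi^*(\bar{\mathbf x})\}.$$

The functions $m$, $\phi_0^*=0$ and $\phi_l^*=\eta_l^*/\{V(m)g'(m)^2\}$ are all $C^2$, so (11) applies to both terms. □

PROOF OF THEOREMS 1 AND 2. Fix $\mathbf x\in(0,1)^d$, and write $\boldsymbol\xi\approx\boldsymbol\xi'$ when $|\boldsymbol\xi-\boldsymbol\xi'|_{\mathbf x}=o_p(h^2)$. Put $\varepsilon=q_1(\eta^*(\mathbf u),y)$, which has conditional mean zero. Define tuples $\mathbf U$, $\boldsymbol\zeta$ and $\mathbf b$ by

$$U_j=P_n(\varepsilon T_jK_j),\qquad\zeta_j=D_j^{-1}U_j,\qquad b_j=\beta_je.$$

Since $E|U_j|^2\le C/(nh)=Ch^4$ on $[0,1]$, both $|\mathbf U|_{\mathbf x}$ and $|\boldsymbol\zeta|_{\mathbf x}$ are $O_p(h^2)$. If $H$ is a nonrandom matrix or row vector function bounded by $C$, then $\int H\zeta_k\,dx_k$ is an average of independent centered terms bounded by $C|\varepsilon|$. Hence

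$$E\Big|\int H\zeta_k\,dx_k\Big|^2\le C/n=o(h^4).\tag{12}$$

*Step 1: the score at $\mathbf f^*$.* We claim that

$$|G\mathbf f^*|_\infty=O_p(\rho),\qquad-G\mathbf f^*\approx\mathbf U+h^2A\mathbf b\approx A(\boldsymbol\zeta+h^2\mathbf b).\tag{13}$$

The function $-p\,b^{\phi_0}$ equals $w^*\boldsymbol\beta_+$ for LL and $w^*g'(m)Lm$ for NW. By Lemma 4, together with (5) in the second case,

$$-h^{-2}E(G\mathbf f^*)_j\to e\int w^*\boldsymbol\beta_+\,d\mathbf x_{-j}\quad\text{boundedly}.$$

By (10), $(A\mathbf b)_j$ has the same bounded limit. Thus $|EG\mathbf f^*|_\infty=O(h^2)$ and $-EG\mathbf f^*\approx h^2A\mathbf b$.

The functions $f_j^*$ and $T_jK_j$ have Lipschitz constants in $x_j$ that are polynomial in $n$. Lemma 2 therefore applies to $G\mathbf f^*-EG\mathbf f^*$ and gives the first part of (13).

The summands of $(G\mathbf f^*+\mathbf U)_j$ are bounded by $ChZK_j$, so this average has variance at most $Ch^2/(nh)=Ch^6$ on $[0,1]$. As $E\mathbf U=0$, we get $G\mathbf f^*+\mathbf U\approx EG\mathbf f^*$. Finally, $A\boldsymbol\zeta\approx\mathbf U$ by (8) and (12). This proves (13). In particular, $|G\mathbf f^*|_{\mathbf x}=O_p(h^2)$.

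*Step 2: the contraction.* Consider $\Phi\mathbf f=\mathbf f-A^{-1}G\mathbf f$ on $\mathcal B\cap(\mathbf f^*+\mathcal N^\perp)$, which is complete under $|\cdot|_\infty$. On this set,

$$\Phi\mathbf f-\Phi\mathbf f'=-A^{-1}\{G\mathbf f-G\mathbf f'-A(\mathbf f-\mathbf f')\}.$$

By Lemmas 1 and 3, with probability tending to one, $\Phi$ has Lipschitz constant at most $1/2$ in both $|\cdot|_{\mathbf x}$ and $|\cdot|_\infty$. By (13), $|\Phi\mathbf f^*-\mathbf f^*|_\infty=O_p(\rho)=o_p(h)$. Hence, with probability tending to one, $\Phi$ maps the set into itself and has a fixed point $\tilde{\mathbf f}$. This point satisfies $G\tilde{\mathbf f}=0$, and $|\tilde{\mathbf f}-\mathbf f^*|\le2|A^{-1}G\mathbf f^*|$ in both norms.

In particular, $|\tilde{\mathbf f}-\mathbf f^*|_{\mathbf x}=O_p(h^2)$. Lemma 3 and (13) now yield

$$A(\tilde{\mathbf f}-\mathbf f^*)\approx-G\mathbf f^*\approx A(\boldsymbol\zeta+h^2\mathbf b).$$

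By Lemma 1, $\tilde{\mathbf f}-\mathbf f^*\approx\boldsymbol\zeta+h^2\mathbf b-\boldsymbol\nu$, where $\boldsymbol\nu$ is the projection of $\boldsymbol\zeta+h^2\mathbf b$ onto $\mathcal N$. This projection is a constant tuple of size $O_p(h^2)$. After replacing $\tilde{\mathbf f}$ by $\tilde{\mathbf f}+\boldsymbol\nu$, we have

$$G\tilde{\mathbf f}=0,\qquad|\tilde{\mathbf f}-\mathbf f^*|_\infty=O_p(\rho),\qquad\tilde{\mathbf f}-\mathbf f^*\approx\boldsymbol\zeta+h^2\mathbf b.\tag{14}$$

*Step 3: the maximizers.* By A2, the function $Q(g^{-1}(\cdot),y)$ lies strictly below each of its tangents, except at the point of contact. For every tuple $\boldsymbol\xi\in\mathcal N^\perp$, it follows that

$$SQ(0,\tilde{\mathbf f}+\boldsymbol\xi)\le SQ(0,\tilde{\mathbf f})-\langle G\tilde{\mathbf f},\boldsymbol\xi\rangle=SQ(0,\tilde{\mathbf f}).$$

Equality forces $[\boldsymbol\xi]_+K$ to vanish almost everywhere for each data point, and so $\hat A\boldsymbol\xi=0$. Lemmas 1 and 3 then give $\|\boldsymbol\xi\|\le C\|A\boldsymbol\xi\|\le C\epsilon_n\|\boldsymbol\xi\|$. Hence $\boldsymbol\xi=0$ on the event $C\epsilon_n<1$.

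An intercept can be absorbed into $f_1$, and shifts by $\mathcal N$ do not change $SQ$. The maximizers of (3) are therefore exactly

$$\eta_0=a_1+\cdots+a_d,\qquad f_l=\tilde f_l-a_le,\qquad(a_1,\dots,a_d)\in\mathbb R^d.$$

The constraint (4) selects the single choice $a_l=\Gamma_l(\tilde{\mathbf f})/W$, where

$$\Gamma_l(\mathbf f)=P_n\int\phi_l([\mathbf f],y)K\,d\mathbf x,\qquad W=-P_n\int q_2([\tilde{\mathbf f}]_+,y)K\,d\mathbf x>0.$$

*Step 4: the norming constants.* We have $W=-P_nq_2(\eta^*(\mathbf u),y)+O_p(h)$, which tends to $\int w^*$ in probability.

The variable $\Gamma_l(\mathbf f^*)$ has variance $O(1/n)$, and $P\phi_l(\boldsymbol\eta^*(\mathbf u),y)=\int\eta_l^*w^*=0$. So Lemma 4 gives $h^{-2}\Gamma_l(\mathbf f^*)\to\int p\,b^{\phi_l}$ in probability.

Since $\Gamma_l(\mathbf f)=\int e^\top(G^{\phi_l}\mathbf f)_1\,dx_1$, Lemma 3 and (14) give

$$\Gamma_l(\tilde{\mathbf f})-\Gamma_l(\mathbf f^*)=\sum_k\int e^\top D_k^{\phi_l}(\zeta_k+h^2\beta_ke)\,dx_k+o_p(h^2).$$

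The terms in $\zeta_k$ are $o_p(h^2)$ by (12), and the others are evaluated by (10). Altogether,

$$h^{-2}a_l\ \xrightarrow{p}\ \frac1{\int w^*}\int p\,\{b^{\phi_l}+\boldsymbol\beta^\top(\nabla\phi_l)^*\}\,d\mathbf x=\gamma_l.\tag{15}$$

For LL, the last equality holds because the integrand vanishes. For NW, it is (6), because $\phi_l^*=\eta_l^*w^*/p$, $(\partial_y\phi_l)^*=-\eta_l^*\psi'(\eta^*)$ and

$$p\,\boldsymbol\beta^\top(\nabla\phi_l)^*=w^*\beta_l-p\,\eta_l^*q_3(\eta^*,m)\boldsymbol\beta_+.$$

Step 3, (14) and (15) prove Theorem 1 and the assertion about the intercept in Theorem 2.

*Step 5: the limit law.* By (10), $D_j(x_j)e\to w_j^*(x_j)e$. As $D_j$ is symmetric with bounded inverse, $e^\top D_j(x_j)^{-1}\to e^\top/w_j^*(x_j)$. Also, $e^\top f_j^*(x_j)=\eta_j^*(x_j)$ for large $n$. Thus (14) and (15) give

$$n^{2/5}\{\hat\eta_j(x_j)-\eta_j^*(x_j)\}=\frac{n^{2/5}P_n(\varepsilon K_j)}{w_j^*(x_j)}+\beta_j(x_j)-\gamma_j+o_p(1).$$

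The numerators are centered and have covariances $hP(\varepsilon^2K_jK_k)$. These are $O(h)$ for $j\ne k$, and they tend to $w_j^*(x_j)^2v_j(x_j)$ for $j=k$. The vector of numerators is a sum of $n$ independent terms, each bounded by $Cn^{-2/5}|\varepsilon|$. Lyapunov's condition holds because $n^{1-2r_0/5}P|\varepsilon|^{r_0}\to0$. Theorem 2 follows. □
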